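# Attentional-Biased SGD under Simultaneous Data Imbalance and Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Attentional-biased SGD (ABSGD) weights each sample by an exponential of its loss. One sign of the exponent is meant for data imbalance and the other for label noise. We study the case where both occur, for linearly separated classes with imbalance ratio $\rho$ and instance-dependent noise of rate at most $\nu<1/2$.

We show that if the score is a *centered* polynomial of suitable degree, then every approximate stationary point of the ABSGD objective is accurate on both classes. For Gaussian features, degree $(1+o(1))\ln\rho$ suffices at every noise rate, and the cost is polynomial in the inverse error and in $1/(1-2\nu)$. For any fixed $\rho$, the method runs in polynomial time under every log-concave feature distribution. For Gaussian features we also determine the exact exponent of the dimension in the sample complexity of efficient learning, for every pair $(\rho,\nu)$, with matching statistical query and low-degree lower bounds.

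## 1 Introduction

Training sets often have rare classes and wrong labels at the same time. The usual remedies conflict. A method for imbalance gives more weight to samples with large loss, and a method for noise gives them less. Qi et al. (2023) unified the two in ABSGD, whose weights are proportional to $\exp(L/\lambda)$. They use $\lambda>0$ for imbalance and $\lambda<0$ for noise, and their guarantee is convergence to a stationary point.

This leaves two questions. Is a stationary point a good classifier? And can ABSGD, or any efficient method, handle both defects together? The difficulty is that mislabeled majority samples may far outnumber the whole minority class.

We answer both questions for linearly separated classes in $\mathbb R^d$. **Our contributions** are as follows.

- **Stationarity implies learning.** With $\lambda=-1$, the cross-entropy loss, weight decay and a centered polynomial score, ABSGD has no bad stationary points (Theorem 1). For Gaussian features it reaches error $\epsilon$ on each class from $(d+1)^{\ln\rho+O(1+\sqrt{\ln\rho})}\,\mathrm{poly}(\rho,1/\epsilon,1/(1-2\nu))$ samples. The best previous bound has an exponent that depends on $\nu$ and is specific to Gaussians. Our theorem also covers all log-concave distributions.
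- **The exact sample exponent.** For Gaussian features we define an integer $k^*(\rho,\nu)$ by a one-dimensional problem. A two-stage method learns from about $d+d^{k^*/2}$ samples (Theorem 2). Efficient statistical query algorithms cannot improve the exponent $k^*/2$ (Theorem 3).
- **The law of the exponent.** Either defect alone gives $k^*=1$. At any constant noise rate, $k^*\sim\ln\rho$. We find the limit of $k^*/\ln\rho$ for all rates $\nu=\rho^{-a}$, and show that $k^*$ stays bounded exactly when $\nu\le\mathrm{polylog}(\rho)/\rho$ (Theorem 4).

## 2 Related Work

**Loss-based weighting.** The ABSGD objective is the tilted risk of Li et al. (2021). With cross-entropy and $\lambda=-1$, its data term is a monotone function of the sigmoid risk. Ghosh et al. (2015) studied the noise tolerance of *global* minimizers of that risk.

**Noise without imbalance.** Our noise model is known as Massart noise. Halfspaces through the mean of a log-concave distribution are learnable in polynomial time (Zhang et al., 2020; Diakonikolas et al., 2020). The latter paper analyzes stationary points of a sigmoid loss, and we borrow its idea of pairing the gradient with the true classifier. The distribution-free learner of Diakonikolas et al. (2019) guarantees error $\nu+\epsilon$, which can leave a rare class entirely misclassified.

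**Noise with imbalance.** The closest work is Diakonikolas et al. (2022). For Gaussian features it gives an algorithm of complexity $d^{O_\nu(\log(1+\rho))}\mathrm{poly}(1/\epsilon)$ and a statistical query lower bound $d^{\Omega(\log\rho)}$ at constant noise. It also introduced the mean-zero sign-matching polynomials that we use. Our new step is to train over centered polynomials and to control all stationary points by isoperimetry. More restricted noise models are treated by Diakonikolas et al. (2023) and Mazumdar et al. (2026).

**Moment methods.** Exponents of the form $k/2$ arise for single-index models (Damian et al., 2024). Our spectral stage adapts the estimators of Damian et al. (2025) and Diakonikolas et al. (2025). Recentering by rejection sampling appears in Diakonikolas et al. (2018). Our lower bound follows the method of Feldman et al. (2017) and Diakonikolas et al. (2017).

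## 3 ABSGD with Centered Scores

**Assumption 1.** The feature vector $x\in\mathbb R^d$ has a log-concave density, and its true class is $f(x)=\mathrm{sign}(\langle u,x\rangle-\theta)$. The smaller class has probability $\alpha=1/(1+\rho)$. The observed label satisfies $\Pr(y\ne f(x)\mid x)\le\nu<1/2$ for every $x$.

Put $\Delta=1-2\nu$. We measure a classifier $h$ on its worse class:
$$\mathrm{err}(h)=\max_{c=\pm1}\Pr\big(h(x)\neq c\mid f(x)=c\big).$$
Our model class is invariant under affine maps and under swapping the labels. In the analysis we therefore take $x$ isotropic, $\|u\|=1$ and $\theta\ge0$, and we write $Z=\langle u,x\rangle$.

Let $h_j$ be the orthonormal Hermite polynomials of $N(0,1)$, and let $\zeta_j$ be the largest zero of $h_j$. The letters $c,C$ denote positive constants.

### 3.1 Algorithm

Fix a degree $k$ and let $D=\binom{d+k}{k}-1$. Choose $\psi:\mathbb R^d\to\mathbb R^D$ so that $(1,\psi)$ is a basis of the polynomials of degree at most $k$. We call $\psi$ **$\mu$-normalized** if
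$$\big\|\mathbb E[(1,\psi)(1,\psi)^\top]-I\big\|\le\mu .$$
For Gaussian data, the nonconstant Hermite polynomials are $0$-normalized. In general, one centers and whitens the monomials on unlabeled data (Appendix A.1).

The score is $P_w=\langle w,\psi\rangle$, with no bias term. Let $\sigma$ be the logistic function and let $L(w;x,y)=-\ln\sigma(yP_w(x))$. The ABSGD objective with $\lambda=-1$ and weight decay $\mu$ is
$$F(w)=-\ln g(w)+\frac\mu2\|w\|^2,\qquad g(w)=\mathbb E\,e^{-L(w;x,y)}=\mathbb E\,\sigma(yP_w(x)).$$

**Algorithm 1** (ABSGD with a stopping rule). Set $w_0=w_{-1}=0$ and $s_0=1/2$. For $t=0,1,\dots$:

1. Draw $B$ fresh samples and let $L_i=L(w_t;x_i,y_i)$.
2. Set $s_{t+1}=(1-\gamma)s_t+\frac\gamma B\sum_ie^{-L_i}$.
3. Set $G_t=\frac1B\sum_i\frac{e^{-L_i}}{s_{t+1}}\nabla L_i+\mu w_t$.
4. If $\|G_t\|\le\mu^2/2$, return $w_t$.
5. Set $w_{t+1}=w_t-\eta G_t+\beta(w_t-w_{t-1})$.

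### 3.2 Connection with Sign-Matching Polynomials

Suppose the model contains a polynomial with the same sign as $f$. Moving toward it increases $g$, whatever the noise. We show that at a stationary point the prediction can then change only near the true boundary. By isoperimetry, the prediction is almost constant on each class.

This still permits predicting the majority class everywhere. Centering excludes that outcome, because a mean-zero polynomial must take both signs. Thus the negative $\lambda$ handles the noise, and centering handles the imbalance.

### 3.3 Convergence Analysis

**Theorem 1.** *Suppose Assumption 1 holds, let $\epsilon\in(0,1)$, and let $C$ be a large absolute constant. Let $\psi$ be $\mu$-normalized, with $k$ and $\mu>0$ chosen in one of two ways.*

*(a) Gaussian features. Take $k=2m+1$ with $\zeta_{m+1}>\theta$, set $a=\min\{1,\zeta_{m+1}-\theta\}$, and take $\mu\le(a\epsilon\Delta e^{-k}/\rho)^C$. If $\theta=0$ and $\psi$ is $0$-normalized, then $k=a=1$ is also allowed.*

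*(b) Log-concave features. Take $k=2\lceil C\rho\ln^2(2\rho)\rceil+1$ and $\mu\le(\epsilon\Delta/(dk^k))^C$.*

*Then every $w$ with $\|\nabla F(w)\|\le\mu^2$ satisfies $\mathrm{err}(\mathrm{sign}\,P_w)\le\epsilon$.*

*Moreover, fix any $\gamma\in(0,1]$ and $\beta\in[0,1)$. For suitable $\eta=\Theta(\mu^2)$ and $B=\Theta(D\mu^{-10})$, Algorithm 1 returns such a $w$ within $O(\mu^{-6})$ iterations with probability at least $0.99$.*

**Remark.** For Gaussians, $\theta^2/2\le\ln\rho$, and Appendix A.1 shows that $\zeta_{m+1}\ge2\sqrt m-4$. Taking $m=\lceil(\theta+5)^2/4\rceil$ gives $a=1$ and $k\le\ln\rho+O(1+\sqrt{\ln\rho})$. With Hermite features, the sample size is
$$(d+1)^k\,\big(2\rho/(\epsilon\Delta)\big)^{O(1)}.$$
For fixed $\rho$, part (b) gives running time $\mathrm{poly}(d,1/\epsilon,1/\Delta)$ under an unknown log-concave distribution. To our knowledge, this was known only for boundaries through the mean.

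### 3.4 A Two-stage Strategy with the Optimal Exponent

From here to the end of Section 4, $x\sim N(0,I_d)$. Define
$$r_k=\max\big\{\mathbb E[f\,p(Z)]:\ \deg p\le k,\ \mathbb Ep(Z)=0,\ \mathbb E|p(Z)|=1\big\},$$
$$k^*(\rho,\nu)=\min\Big\{k\ge1:\ r_k>\frac{\nu}{1-\nu}\Big\}.$$

The first stage uses moments of order at most $k^*$ to find a direction correlated with $u$. The second stage reweights the data along that direction until the classes are balanced, and then runs Algorithm 1 with $k=1$.

**Theorem 2.** *Fix $\rho$ and $\nu$. With probability at least $0.9$, the two-stage method returns $h$ with $\mathrm{err}(h)\le\epsilon$. It runs in polynomial time and uses*
$$d^{\max\{1,\,k^*/2\}}\,\mathrm{polylog}(d)+d\cdot\mathrm{poly}(1/\epsilon)$$
*samples. The implicit constants depend on $\rho$ and $\nu$.*

## 4 Results on the Joint Cost of Imbalance and Noise

A statistical query is a function of one sample with values in $[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. This models an average over $n$ samples.

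**Theorem 3.** *Fix $\rho$ and $\nu$. There are distributions $\mathcal P_u$, indexed by unit vectors $u$ and satisfying Assumption 1, with the following properties.*

*(a) If $k<k^*$, the Hermite features satisfy $\mathbb E[\psi\mid y]=0$. Hence the population gradient vanishes at $w=0$ for every loss and every weighting that depend only on the score and the label.*

*(b) Let $n\le\frac14(d/\ln^2d)^{k^*/2}$. Suppose an algorithm with access to $\mathrm{VSTAT}(n)$ attains class-averaged accuracy $0.51$ with probability $1/2$ on every $\mathcal P_u$. Then it makes $d^{\Omega(\ln d)}$ queries.*

*(c) Let $u$ be uniformly random, and let $\mathcal Q$ have the marginals of $\mathcal P_u$ with $x$ and $y$ independent. Let $\Phi$ be a function of $n$ samples that is a sum of terms, each depending on at most $\ell$ samples. If $n\le\frac1{10}(d/(k^*\ell))^{k^*/2}$, then $|\mathbb E_{\mathcal P}\Phi-\mathbb E_{\mathcal Q}\Phi|\le\frac13\sqrt{\mathrm{Var}_{\mathcal Q}\Phi}$.*

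To describe $k^*$, define the decreasing bijection $J:[0,1]\to[0,1]$ by
$$J(s)=\int_s^1\operatorname{artanh}\sqrt{1-x}\,dx=\sqrt{1-s}-s\operatorname{artanh}\sqrt{1-s}.$$

**Theorem 4.**

*(a) $k^*=1$ if and only if $\nu<1/(1+e^{\theta^2/2})$.*

*(b) Let $m\ge0$ be least with $\zeta_{m+1}\ge\theta$. Then $k^*\le2m+1$, with equality for all $\nu$ close enough to $1/2$.*

*(c) If $\rho\to\infty$ and $\ln(1/\nu)/\ln\rho\to a\in[0,1]$, then $k^*/\ln\rho\to J^{-1}(a)$.*

*(d) As $\rho\to\infty$, $k^*$ stays bounded if and only if $\nu\rho\le(\ln\rho)^{O(1)}$.*

At any constant noise rate, the optimal sample exponent is therefore $(\frac12+o(1))\ln\rho$, and the degree in Theorem 1(a) is asymptotically the smallest possible. That degree is exactly the smallest possible when $\nu$ is near $1/2$ and $\theta$ is not one of the $\zeta_j$.

The table compares the balanced case with the two imbalance ratios in the CIFAR experiments of Qi et al. (2023).

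| $\rho$ | Noise rate at which a linear score can stall at $w=0$ | $k^*$ for $\nu$ near $1/2$ | Sample size, up to logarithms |
|---|---|---|---|
| 1 | none below $1/2$ | 1 | $d$ |
| 10 | 0.291 | 5 | $d^{2.5}$ |
| 100 | 0.062 | 7 | $d^{3.5}$ |

## 5 Conclusion

With a centered score, ABSGD learns under imbalance and label noise together, and for Gaussian features the joint cost has an exact exponent. Our polynomial factors are large and have not been optimized. Plain ABSGD uses about $d^k$ samples, and we reach the exponent $k^*/2$ only with the spectral first stage. The lower bounds concern statistical query and low-degree algorithms. We leave open whether exponent $O(\log\rho)$ is possible for every log-concave distribution.

## Appendix A. Theoretical Analysis of Theorem 1

**Notations.** For a function of $x$, $\|\cdot\|_q$ is its $L^q$ norm. We use three facts from Lovász and Vempala (2007, Section 5).

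- The density of $Z$ is at most $1$.
- $\Pr(|Z|>s)\le e^{1-s}$. In particular, $\theta\le1+\ln(1/\alpha)$.
- The density $\pi$ of $x$ satisfies $\pi(b)\ge e^{-Cd}\sup\pi$ whenever $\|b\|\le1/9$.

### A.1 Preliminary Results

**Proposition 1.** *There is $K\ge2$ with the following properties. Every polynomial $P$ of degree at most $k$ satisfies*
$$\|P\|_8\le K\|P\|_1,\qquad \|\nabla P\|_8\le K\|P\|_2. \tag{1}$$
*For every halfspace $H$ with $\Pr(H)\ge\alpha/2$ and every smooth bounded $G$, there is a number $b$ with*
$$\mathbb E\big[|G-b|\mathbf 1_H\big]\le K\,\mathbb E\big[\|\nabla G\|\mathbf 1_H\big]. \tag{2}$$
*One can take $K=e^{O(k)}$ for Gaussians, and $K=(Ck)^kd^2\rho$ in general.*

*Proof.* For Gaussians, (1) follows from hypercontractivity and $\|\nabla P\|_2^2\le k\|P\|_2^2$. A Gaussian conditioned on $H$ is a 1-Lipschitz image of a Gaussian (Caffarelli, 2000). Gaussian isoperimetry then gives (2) with an absolute constant.

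A log-concave measure with covariance $\Sigma$ satisfies $\mathbb E|G-\mathrm{median}(G)|\le C\sqrt{\operatorname{tr}\Sigma}\;\mathbb E\|\nabla G\|$ (Bobkov, 1999). After conditioning on $H$ we have $\operatorname{tr}\Sigma\le2d/\alpha$, which gives (2). Log-concave measures also satisfy $\|P\|_8\le(Ck)^k\|P\|_1$ (Carbery and Wright, 2001).

For the gradient bound, let $\|b\|\le1/9$ and $0\le s\le1/(2d)$. Log-concavity gives
$$\pi((1-s)x+sb)\ge\pi(x)^{1-s}\pi(b)^s\ge c\,\pi(x).$$
Since $(1-s)^{-d}\le2$, the vector $(1-s)x+sb$ has density at most $C\pi$. So $s\mapsto P((1-s)x+sb)$ is an $L^8$-valued polynomial of degree at most $k$, with norm at most $C\|P\|_8$ on $[0,1/(2d)]$. Markov's inequality for derivatives of polynomials gives $\|\langle\nabla P,b-x\rangle\|_8\le Cdk^2\|P\|_8$. Subtracting the cases $b=e_i/9$ and $b=0$ bounds each partial derivative. ∎

**Normalizing the features.** Take any orthonormal basis of the polynomials of degree at most $k$. By (1), its empirical Gram matrix on $N$ unlabeled points has expected squared Frobenius distance at most $(D+1)^2K^4/N$ from $I$. So $N=C(D+1)^2K^4/\mu^2$ points suffice: empirical Gram–Schmidt on the monomials, starting from $1$, gives a $\mu$-normalized $\psi$ with probability $0.99$.

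**Proposition 2.** *Let $k=2m+1\ge3$. Suppose a polynomial $q$ of degree at most $m$ has $\mathbb Eq(Z)^2=1$ and $\mathbb E[(Z-\theta)q(Z)^2]\ge a$, where $a\in(0,1]$. Put $\kappa=a/(CK\rho)$. If $\mu\le\kappa$, there is $w^*$ with*
$$\|w^*\|\le1,\qquad f(x)P_{w^*}(x)\ge\kappa|Z-\theta|\quad\text{for all }x. \tag{3}$$

*Proof.* Choose an absolute constant $A$ with $\mathbb EZ^3-2A\le-1$, and set
$$p_+=(Z-\theta)\Big(q^2+\frac a{2+2\theta}\Big),\qquad p_-=(Z-\theta)\big(1+(Z-A)^2\big).$$
Then $\mathbb Ep_+\ge a/2$ and $\mathbb Ep_-\le-1$. By Hölder's inequality and (1), $\|p_\pm\|_2\le CK(1+\theta)$.

Write $p_\pm=b_\pm+\langle w_\pm,\psi\rangle$. Normalization gives $\|w_\pm\|\le2\|p_\pm\|_2$ and $|b_\pm-\mathbb Ep_\pm|\le\mu\|w_\pm\|$. Hence $b_+>0>b_-$, and some convex combination $p$ of $p_+$ and $p_-$ lies in the span of $\psi$. It satisfies $fp\ge a|Z-\theta|/(2+2\theta)$. Rescale $p$ and use $(1+\theta)^2\le C\rho$. ∎

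We now supply $q$ in the two cases of Theorem 1.

**Gaussian features.** On polynomials of degree at most $m$, the quadratic form $\mathbb E[Zq^2]$ is the Jacobi matrix with off-diagonal entries $\sqrt1,\dots,\sqrt m$. Its eigenvalues are the zeros of $h_{m+1}$. Therefore
$$\max\{\mathbb E[Zq^2]:\ \deg q\le m,\ \mathbb Eq^2=1\}=\zeta_{m+1}, \tag{4}$$
which gives the stated $a$. If $\theta=0$, $k=1$ and $\psi=x$, then (3) holds directly with $w^*=u$ and $\kappa=1$.

Testing (4) with $q=(l+1)^{-1/2}\sum_{j=m-l}^mh_j$ and $l=\lfloor\sqrt m\rfloor$ gives $\zeta_{m+1}\ge\frac{2l}{l+1}\sqrt{m-l}\ge2\sqrt m-4$.

**Log-concave features.** Let $q(z)=T_m(1+(z-\theta)/(16m))$, where $T_m$ is the Chebyshev polynomial. From $|T_m(s)|\le\max\{1,2|s|\}^m$ we get $q^2\le4^me^{|z-\theta|/8}$ everywhere. Also $|q|\le1$ on $[\theta-32m,\theta]$. Hence $q^2\le e^{|z-\theta|/4}$ for all $z\le\theta$, and the negative part of $(Z-\theta)q^2$ has mean at most $C/\alpha$.

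The event $Z\ge\theta+\alpha/2$ has probability at least $\alpha/2$. On it, $q^2\ge\frac14e^{\sqrt{m\alpha/8}}$, because $T_m(1+s)\ge\frac12(1+\sqrt{2s})^m$. For $m=\lceil C\rho\ln^2(2\rho)\rceil$ we obtain $\mathbb E[(Z-\theta)q^2]\ge1$. Since $\mathbb Eq^2\le C4^m\rho$, normalizing $q$ gives $a=4^{-m}/(C\rho)$.

### A.2 Every Approximate Stationary Point Is Accurate

The first claim of Theorem 1 follows from the results above and the next lemma.

**Lemma 1.** *Suppose (1)–(3) hold with $\kappa\le1$, and $\mu\le(\kappa\epsilon\Delta/(K\rho))^C$. Then $\|\nabla F(w)\|\le\mu^2$ implies $\mathrm{err}(\mathrm{sign}\,P_w)\le\epsilon$.*

*Proof.* Write $P=P_w$, $P^*=P_{w^*}$, $R=\|w\|$ and $S=\sigma'(P)\in(0,1/4]$. Define $\omega>0$ by
$$\omega^{16}=\mathbb E\big[|Z-\theta|\,S\big].$$
Splitting at $|Z-\theta|=\omega^8$ and using the density bound gives $\mathbb ES\le2\omega^8$.

*Step 1: consequences of stationarity.* Let $\mu'=\mu g(w)\in(0,\mu]$. Since $\sigma'$ is even, the hypothesis says
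$$\mathbb E[yS\psi]=\nabla g(w)=\mu'(w+e),\qquad\|e\|\le\mu .$$
Take the inner product with $w^*$, and use (3) together with $f\,\mathbb E[y\mid x]\ge\Delta$:
$$\Delta\kappa\,\omega^{16}\le\mu'\big(\langle w,w^*\rangle+\mu\big)\le\mu'(R+1). \tag{5}$$
In particular, $\langle w,w^*\rangle\ge-\mu$.

Next take the inner product with $w$. Since $\sigma'(s)\le e^{-|s|}$, we have $|P|S\le\sqrt S$. Therefore
$$\mu'R(R-1)\le\mathbb E[|P|S]\le\sqrt{\mathbb ES}\le\min\{1/2,\ \sqrt2\,\omega^4\}. \tag{6}$$

We have $\mu'(R+1)\le3\sqrt\mu$. This is immediate for $R\le2$, and it follows from (6) for $R>2$. So (5) gives
$$\omega^{16}\le3\sqrt\mu/(\Delta\kappa).$$
By the choice of $C$, we may assume that $\omega$ is below any fixed power of $\kappa\epsilon\Delta/(K\rho)$.

If $R\le2$, then $|P|\le4$ with probability at least $1/2$. This would give $\mathbb ES\ge\sigma'(4)/2$, contradicting $\mathbb ES\le2\omega^8$. Thus $R>2$, and $R+1\le3(R-1)$. Multiplying (5) by $R$ and applying (6) yields
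$$R\le\frac{5\,\omega^{-12}}{\Delta\kappa}. \tag{7}$$

*Step 2: the prediction is almost constant on each class.* Let $H_\pm=\{\pm(Z-\theta)>\omega\}$. Both halfspaces have probability at least $\alpha/2$, and $\mathbb E[S\mathbf 1_{H_\pm}]\le\omega^{15}$. By Hölder's inequality, (1) and (7),
$$\mathbb E\big[\|\nabla_x\sigma(P)\|\mathbf 1_{H_\pm}\big]\le\|\nabla P\|_8\,\big(\mathbb E[S\mathbf 1_{H_\pm}]\big)^{7/8}\le2KR\,\omega^{13}\le\frac{10K\omega}{\Delta\kappa}.$$
Apply (2) to $\sigma(P)$, and use $|\sigma(P)-\mathbf 1_{P>0}|\le2S$. There are numbers $b_\pm$ with
$$\mathbb E\big[|\mathbf 1_{P>0}-b_\pm|\,\mathbf 1_{H_\pm}\big]\le\frac{10K^2\omega}{\Delta\kappa}+4\omega^8 .$$
Rounding $b_\pm$ to the nearer of $0$ and $1$ at most doubles the left side. The slab between $H_+$ and $H_-$ has probability at most $2\omega$. Hence $\mathrm{sign}\,P$ equals one of the four functions $+1,-1,-f,f$ outside an event $E$ with
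$$\xi:=\Pr(E)\le\frac{60K^2\omega}{\Delta\kappa}.$$

*Step 3: excluding the constants.* Normalization gives $R/2\le\|P\|_2\le2R$ and $|\mathbb EP|\le\mu R$. By (1), $\mathbb E|P|\ge R/(2K)$. If $\mathrm{sign}\,P$ were constant outside $E$, then
$$\mathbb E|P|\le|\mathbb EP|+2\,\mathbb E[|P|\mathbf 1_E]\le(\mu+4\sqrt\xi)R<\frac R{2K},$$
a contradiction.

*Step 4: excluding $-f$.* Let $\omega_0=(16K)^{-2}$ and $E'=E\cup\{|Z-\theta|\le\omega_0\}$. Then $\Pr(E')\le3\omega_0$, so
$$\mathbb E\big[|P|\mathbf 1_{(E')^c}\big]\ge\frac R{2K}-2R\sqrt{3\omega_0}\ge\frac R{4K}.$$
Suppose $\mathrm{sign}\,P=-f$ outside $E$. Then $PP^*\le0$ outside $E$, and $|P^*|\ge\kappa\omega_0$ outside $E'$. Also $\mathbb E[|PP^*|\mathbf 1_E]\le\|P\|_4\|P^*\|_4\sqrt\xi\le4K^2R\sqrt\xi$. Therefore
$$\langle w,w^*\rangle\le\mathbb E[PP^*]+\mu R\le-R\Big(\frac{\kappa\omega_0}{4K}-4K^2\sqrt\xi-\mu\Big)<-\mu,$$
which contradicts Step 1.

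So $\mathrm{sign}\,P=f$ outside $E$, and the error is at most $\xi/\alpha\le\epsilon$. ∎

### A.3 Convergence of Algorithm 1

The convergence proof of Qi et al. (2023) uses $e^{L/\lambda}\ge1$, which fails for $\lambda<0$. We therefore argue directly. Put $\delta=\mu^2$. Constants may depend on $\beta$ and $\gamma$.

Normalization gives $\|\nabla g\|\le1/2$ and $\|\nabla^2g\|\le1$. On the set $W=\{F\le F(0)=\ln2\}$ we have $g\ge1/2$ and $\|\nabla F\|\le2$. Within distance $1/2$ of $W$ we have $g\ge1/4$, so $\|\nabla^2F\|\le C$ there.

Let $\eta=c\delta$ for a small $c$, and let $T=\lceil C/(\eta\delta^2)\rceil$. The mini-batch estimates of $g(w_t)$ and $\nabla g(w_t)$ have conditional mean squared error at most $2D/B$. Take $B=\Theta(DT/\delta^2)$. By Chebyshev's inequality and a union bound, with probability $0.99$ all their errors in the first $T$ iterations are at most $c\delta$. We work on this event.

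Assume inductively that $w_0,\dots,w_t\in W$ and that $\|G_j-\nabla F(w_j)\|\le\delta/100$ for $j<t$. Each earlier step
$$w_{j+1}-w_j=-\eta\sum_{i\le j}\beta^{j-i}G_i$$
then has length $O(\eta)$. The number $s_{t+1}$ is a geometrically weighted average of $s_0=g(w_0)$ and the estimates of $g(w_0),\dots,g(w_t)$. Hence $|s_{t+1}-g(w_t)|\le c\delta+O(\eta)$, and so $\|G_t-\nabla F(w_t)\|\le\delta/100$.

If the algorithm stops, then $\|\nabla F(w_t)\|\le\delta$. Otherwise $\|\nabla F(w_t)\|\ge0.49\delta$. Since $\|\nabla F(w_j)-\nabla F(w_t)\|=O(\eta(t-j))$, the next step has the form
$$w_{t+1}-w_t=-\eta_t\big(\nabla F(w_t)+e_t\big),\qquad\eta\le\eta_t\le\frac\eta{1-\beta},\quad\|e_t\|\le\frac\delta{10}.$$
By smoothness, $F$ decreases by $\Omega(\eta\delta^2)$. Thus $w_{t+1}\in W$, which closes the induction. Since $F\ge0$, the algorithm stops within $T=O(\mu^{-6})$ iterations. ∎

## Appendix B. Theoretical Analysis of Theorem 2

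Constants here depend on $\rho$ and $\nu$. Let $H_j(x)$ be the symmetric Hermite tensor, defined by $\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle v,x\rangle)$ for unit $v$. It satisfies
$$\mathbb E\langle H_j,N\rangle^2\le\|N\|_F^2\quad\text{for every tensor }N. \tag{8}$$
View $H_j$ as a $d\times d^{j-1}$ matrix. Put $A_j=\mathbb E[yH_j]$ and $M_j=A_jA_j^\top$. By (8), $\operatorname{tr}M_j\le1$.

**The signal.** Assumption 1 gives $|\mathbb E[y\mid x]-(1-\nu)f|\le\nu$. So the polynomial $p$ attaining $r_{k^*}$ satisfies
$$\mathbb E[y\,p(Z)]\ge(1-\nu)r_{k^*}-\nu>0 .$$
Expanding $p$ in Hermite polynomials, we find $1\le j\le k^*$ with $|\langle A_j,u^{\otimes j}\rangle|\ge c_0$, for a constant $c_0>0$. Hence $u^\top M_ju\ge c_0^2$.

**Stage 1.** For independent centered $d_1\times d_2$ matrices $X_i$, Tropp (2016) proves
$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le C\ln(d_1+d_2)\,V+C\ln^2(d_1+d_2)\,\mathbb E\max_i\|X_i\|^2,$$
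where $V=\max\{\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|\}$.

Let $A_j+E$ and $A_j+E'$ be independent empirical means of $yH_j$, each on $n\ge d$ samples. Apply the inequality to $X_i=(y_iH_j(x_i)-A_j)N$ for a fixed matrix $N$. By (8), $V\le n(\|N\|_F^2+d\|N\|^2)$. By (8) and hypercontractivity, $\mathbb E\max_i\|X_i\|^2\le Cd\|N\|_F^2\ln^jn$. Writing $\Lambda=\mathrm{polylog}(n)$, we get
$$\mathbb E\|EN\|^2\le\Lambda\,\frac{\|N\|_F^2+d\|N\|^2}n .$$

We use this bound three times.

- With $N=A_j^\top$, it gives $\mathbb E\|EA_j^\top\|^2\le2\Lambda d/n$, and likewise for $E'$.
- With $N=I$, it gives $\mathbb E\|E'\|^2\le\Lambda(d^{j-1}+d)/n$.
- With $N=E'^\top$, conditionally on $E'$, and using $\mathbb E\|E'\|_F^2\le d^j/n$, it gives $\mathbb E\|EE'^\top\|^2\le2\Lambda^2(d^j+d^2)/n^2$.

Let $\widehat M_j$ be the symmetric part of $(A_j+E)(A_j+E')^\top$. With $n=d^{\max\{1,k^*/2\}}\mathrm{polylog}(d)$, we have $\|\widehat M_j-M_j\|\le c_0^2/8$ for all $j\le k^*$, with probability $0.99$.

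For each $j$, list orthonormal eigenvectors of $\widehat M_j$ whose eigenvalues exceed $c_0^2/4$. There are at most $8/c_0^2$ of them, since $\operatorname{tr}M_j\le1$. For the index $j$ carrying the signal, let $\Pi$ be the projection onto their span. Then
$$\tfrac78c_0^2\le u^\top\widehat M_ju\le\tfrac14c_0^2+2\|\Pi u\|^2 .$$
So some listed vector $v$ has $|\langle v,u\rangle|\ge c_0^2/6$.

**Stage 2.** Let $n_1=d\cdot\mathrm{poly}(1/\epsilon)$ be the sample size of Theorem 1(a) with $\theta=0$, $k=1$ and target error $\epsilon_1=c\epsilon^2$. Take a grid of spacing $\iota=c\min\{1/n_1,\epsilon_1\}$ in $[-6\theta/c_0^2,6\theta/c_0^2]$, and draw $Cn_1$ fresh samples.

For each listed $v$ and each grid point $b$, keep a sample with probability
$$\exp\big(-(\langle v,x\rangle-4b)^2/6\big).$$
A constant fraction is kept in expectation. The kept features have law $N(bv,I-vv^\top/4)$, and their noise rate is still at most $\nu$. Center and whiten them, and run Algorithm 1 with $k=1$ on at most $n_1$ of them.

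For the good $v$, some grid point has $|b\langle v,u\rangle-\theta|\le\iota$. The kept distribution is then within total variation $O(\iota)$ of one whose boundary passes through the mean. So with probability $0.97$, this run returns a classifier that disagrees with $f$ on an $O(\epsilon_1)$ fraction of the kept distribution. The density of $N(0,I)$ relative to $N(bv,I-vv^\top/4)$ has bounded second moment. By Cauchy–Schwarz, the disagreement under $N(0,I)$ is $O(\sqrt{\epsilon_1})$.

Finally, choose the candidate with the fewest mistakes on $\mathrm{poly}(1/\epsilon)\ln d$ new samples. Every classifier satisfies
$$\Delta\Pr(h\ne f)\le\Pr(h\ne y)-\Pr(f\ne y)\le\Pr(h\ne f).$$
By Hoeffding's inequality, with probability $0.99$ the chosen classifier has $\Pr(h\ne f)\le\alpha\epsilon$. ∎

## Appendix C. Theoretical Analysis of Theorem 3

**Construction and part (a).** Consider the centered polynomials of degree below $k^*$ as a subspace of $L^1(N(0,1))$. By the definition of $k^*$, the functional $p\mapsto-(1-\nu)\mathbb E[fp]$ has norm at most $\nu$ on this subspace. By Hahn–Banach, it is represented by a function $e(z)$ with $|e|\le\nu$. Define $\mathcal P_u$ by
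$$\mathbb E[y\mid x]=\bar y(Z),\qquad\bar y=(1-\nu)f+e .$$
Then $f\bar y\in[1-2\nu,1]$, so Assumption 1 holds.

The Hermite coefficients $c_j$ of $\bar y$ vanish for $1\le j<k^*$. Hence $\mathbb E[y\psi]=\mathbb E\psi=0$ when $k<k^*$. At $w=0$, any weighted gradient is a function of $y$ times $\psi$, so its mean is zero. This proves (a).

Both labels have positive probability, so $|c_0|<1$. The centered likelihood ratio is
$$\Gamma_u=\frac{d\mathcal P_u}{d\mathcal Q}-1=\frac{y\,(\bar y(Z)-c_0)}{1+yc_0}.$$
Since $\sum_{j\ge1}c_j^2\le1-c_0^2$,
$$\big|\mathbb E_{\mathcal Q}[\Gamma_u\Gamma_v]\big|=\frac{\big|\sum_{j\ge k^*}c_j^2\langle u,v\rangle^j\big|}{1-c_0^2}\le|\langle u,v\rangle|^{k^*}. \tag{9}$$

**Part (b).** A random choice gives a set $U$ of $\lfloor e^{(\ln^2d)/4}\rfloor$ unit vectors whose pairwise inner products are at most $\ln d/\sqrt d$ in absolute value. For distinct members of $U$, the bound in (9) is at most $1/(4n)$.

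Fix a query, with mean $p$ under $\mathcal Q$ and mean $p_u$ under $\mathcal P_u$. Let $U'$ be the set of $u\in U$ for which $p$ is not a valid answer, and put $e_u=|p-p_u|$. For $u\in U'$ we have $e_u>1/n$ and $ne_u^2>p_u(1-p_u)$. Hence
$$p(1-p)\le p_u(1-p_u)+e_u<2ne_u^2 .$$
The query has variance at most $p(1-p)$ under $\mathcal Q$. If this is zero, then $U'$ is empty. Otherwise, pair the centered query with $\sum_{u\in U'}\mathrm{sign}(p_u-p)\Gamma_u$. Cauchy–Schwarz and (9) give
$$\frac{|U'|}{\sqrt{2n}}\le\sqrt{|U'|+\frac{|U'|^2}{4n}},$$
so $|U'|\le4n$.

Fix the algorithm's random bits, and answer each of its $N$ queries with the mean under $\mathcal Q$. These answers are valid for all but $4nN$ members of $U$. Let $h$ be the resulting classifier.

Put $I_u=\mathbf 1\{\langle u,x\rangle>\theta\}-\alpha$. Class-averaged accuracy $0.51$ means $\mathbb E[hI_u]\ge0.04\,\alpha(1-\alpha)$. Since $|\mathbb E[I_uI_v]|\le|\langle u,v\rangle|$, the same Cauchy–Schwarz argument shows that this holds for only $O(1)$ members of $U$ when $d$ is large. The success probability averaged over $U$ is thus at most $(4nN+O(1))/|U|$, which proves (b).

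**Part (c).** Expand the likelihood ratio $\mathbb E_u\prod_i(1+\Gamma_u(x_i,y_i))$ over subsets of the samples. The terms are orthogonal under $\mathcal Q$, and those involving more than $\ell$ samples are orthogonal to $\Phi$. Independent uniform unit vectors satisfy $\mathbb E|\langle u,v\rangle|^j\le(j/d)^{j/2}$. By (9), the remaining nonconstant terms have total squared norm at most
$$\sum_{s=1}^\ell\binom ns\Big(\frac{k^*s}d\Big)^{k^*s/2}\le\sum_{s\ge1}10^{-s}=\frac19 .$$
Cauchy–Schwarz completes the proof. ∎

## Appendix D. Theoretical Analysis of Theorem 4

For centered $p$ we have $\mathbb E[fp]=2\,\mathbb E[p\mathbf 1_{Z>\theta}]$. Let $\varphi$ be the standard normal density.

**Part (a).** We have $r_1=\mathbb E[fZ]/\mathbb E|Z|=e^{-\theta^2/2}$.

**Part (b).** The equality $r_k=1$ holds exactly when some nonzero centered polynomial of degree at most $k$ has the form $(z-\theta)Q(z)$ with $Q\ge0$. Such a $Q$ is a sum of squares of polynomials of degree at most $l=\lfloor(k-1)/2\rfloor$. By (4), centering forces $\theta\le\zeta_{l+1}$.

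Conversely, $\mathbb E[Zq^2]$ takes every value in $[0,\zeta_{l+1}]$ over normalized $q$ of degree at most $l$. Thus $r_k=1$ exactly when $k\ge2m+1$. The claim follows, since $\nu/(1-\nu)$ increases to $1$ as $\nu\to1/2$.

**Part (c), lower bound.** We prove a restricted-range inequality in the spirit of Mhaskar and Saff (1985). If $\deg p\le k$, then $G=p\varphi$ lies in the span of
$$e_j(z)=\pi^{-1/4}h_j(\sqrt2z)e^{-z^2/2},\qquad 0\le j\le k.$$
These functions are orthonormal in $L^2(dz)$. Mehler's formula states that $\sum_j\tau^jh_j(x)^2=(1-\tau^2)^{-1/2}e^{\tau x^2/(1+\tau)}$. For $v\in(0,1)$, take $\tau=(1-v)/(1+v)$ and bound $\sum_{j\le k}e_j^2$ by $\tau^{-k}\sum_j\tau^je_j^2$. Cauchy–Schwarz then gives
$$|G(z)|\le v^{-1/4}\exp\big(k\operatorname{artanh}v-vz^2/2\big)\,\|G\|_{L^2(dz)}. \tag{10}$$

Taking $v=1/(k+1)$ shows that $\sup|G|\le e(k+1)^{1/4}\|G\|_{L^2(dz)}$. Since $\|G\|_{L^2(dz)}^2\le\sup|G|\cdot\mathbb E|p|$, it follows that $\|G\|_{L^2(dz)}\le e(k+1)^{1/4}\,\mathbb E|p|$.

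Now fix $0<s<J^{-1}(a)$, and set $k=\lfloor s\theta^2/2\rfloor$ and $v=\sqrt{1-s}$. Integrate (10) over $z>\theta$ and use $\theta^2/2\sim\ln\rho$. This gives $r_k\le\rho^{-J(s)+o(1)}<\nu$ for large $\rho$. Hence $k^*>k$.

**Part (c), upper bound.** For $a=0$, use part (b) and $\zeta_{m+1}\ge2\sqrt m-4$. For $a>0$, fix $J^{-1}(a)<s<1$ and let $m=\lfloor s\theta^2/4\rfloor$.

Let $z\ge\theta$. The ratios $R_j=\sqrt j\,h_j(z)/h_{j-1}(z)$ satisfy $R_1=z$ and $R_{j+1}=z-j/R_j$. By induction, $R_j\ge\frac12(z+\sqrt{z^2-4j})$ for $j\le m$. Therefore
$$\ln h_m(z)^2=\sum_{j=1}^m\ln\frac{R_j^2}j\ge\sum_{j=1}^m2\operatorname{artanh}\sqrt{1-4j/\theta^2}=\frac{\theta^2}2\big(1-J(s)+o(1)\big).$$
The polynomial $p=h_m^2-1$ is centered and has $\mathbb E|p|\le2$. So, for large $\rho$,
$$r_{2m}\ge\mathbb E[p\mathbf 1_{Z>\theta}]\ge\rho^{-J(s)-o(1)}>2\nu>\frac\nu{1-\nu}.$$
Hence $k^*\le2m$. Letting $s\to J^{-1}(a)$ in both bounds proves (c).

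**Part (d).** For fixed $k$, all norms on polynomials of degree at most $k$ are equivalent. So $|p(z)|\le C_kz^k\,\mathbb E|p|$ for $z\ge1$, which gives $r_k=O_k(\alpha\theta^k)$. The choice $p=h_k$ gives the matching lower bound. Thus $r_k=\Theta_k\big((\ln\rho)^{k/2}/\rho\big)$, and (d) follows from the definition of $k^*$. ∎
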